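\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\alg}{\textsc{SKCRL}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{SKCRL: Sampled Krasovskii Constraints Stabilize Unknown Nonlinear Systems in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krasovskii's method reduces stabilization to an inequality on the closed-loop Jacobian. The existing guarantee for reinforcement learning under this inequality assumes persistently exciting data and a convergent nonconvex solver, and enforces the inequality on an exponentially large grid. We propose Sampled Krasovskii-Constrained RL (\alg), which needs none of these. It stabilizes an unknown kernelized nonlinear system from a single trajectory with polynomially many samples and operations. When a metric, possibly state dependent, and a policy class are given, the sample complexity has no explicit dependence on the state dimension. When the input is additive and a small process noise is present, neither has to be given. The key result is a local-to-global principle: if some policy makes the plant contracting, then any policy that satisfies Krasovskii's inequality along suitably randomized rollouts has a stable equilibrium, and a burst of random input leads into its basin. Two exponential lower bounds delimit the result.
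\end{abstract}

\section{Introduction}

A controller that learns on a physical plant has to make the plant settle after a reasonable amount of interaction and computation. For linear plants the cost of doing so is well studied \cite{faradonbeh,chenhazan}. For nonlinear plants, guarantees typically assume exciting data, a planning oracle, or a stability certificate known in advance.

Lale, Shi, Qu, Azizzadenesheli, Wierman and Anandkumar \cite{kcrl} proposed to rely on Krasovskii's method, which asks for a matrix $M\succ0$ such that the closed-loop Jacobian $G$ satisfies $G^\top MG\prec M$ everywhere. Their algorithm, KCRL, fits a kernel model and imposes this inequality on it. Its guarantee assumes that the initial policy excites all features uniformly, that $M$ is supplied, and that a primal-dual iteration converges. The inequality is enforced on a grid whose size is exponential in the state dimension. This leaves the main question open: \emph{does the existence of a Krasovskii certificate make stabilization tractable?}

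There are reasons for doubt. The state space has exponentially many regions, so the model cannot be validated in all of them. Checking the inequality only at visited states also looks insufficient. For instance, $x_{t+1}=-2\tanh x_t$ has an orbit of period two, near $\pm1.9$, on which the slope is below $0.2$ in absolute value. This orbit satisfies the inequality at every step and never settles.

\textbf{Contributions.} We answer the question positively.
\begin{enumerate}
\item We show that the grid can be replaced by rollouts that begin with a burst of Gaussian input of random duration. If the plant admits a Krasovskii certificate, then \emph{any} policy whose learned Jacobian passes the test along these rollouts stabilizes the plant (Theorem~\ref{thm:local}). The model may be wrong everywhere else.
\item We show that projected subgradient steps on convex losses find such a policy, without persistent excitation (Theorem~\ref{thm:descent}). This gives stabilization from one trajectory in polynomial time (Theorem~\ref{thm:main}). It covers state-dependent metrics, an extension raised as future work in \cite{kcrl}. For additive inputs it covers unknown constant metrics.
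\item As in \cite{kcrl}, the equilibrium is not chosen in advance. Resets allow it to be prescribed (Corollary~\ref{cor:reset}), and without resets this can take exponentially many samples. For non-additive inputs we assume the certificate at all inputs, which is more than \cite{kcrl} assume. This too is needed to avoid exponential complexity (Theorem~\ref{thm:lower}).
\end{enumerate}
To our knowledge, this is the first polynomial-time guarantee for stabilizing kernelized systems with unmatched nonlinearities that needs neither exciting data nor an oracle. The degree of the polynomial is an absolute constant. It is large, and we have not optimized it.

\section{Related Work}

\textit{Model-based RL in dynamical systems.} Regret bounds for kernelized plants \cite{kakade,neorl} use an optimistic planner. They scale with the information gain, for which the standard Gaussian-kernel bounds are exponential in the dimension. The bounds in \cite{muehlebach} assume persistent excitation, and identification in \cite{musavi} assumes a stable plant or a stabilizing policy. Pfrommer et al.\ \cite{pfrommer} reach stationary points of trajectory optimization with polynomially many rollouts from a fixed initial state.

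\textit{Control theory.} Krasovskii's inequality is a contraction condition \cite{lohmiller}, and its convexity in the inverse metric underlies control contraction metrics \cite{manchester}. Singh et al.\ \cite{singh} use such conditions to regularize model fitting. Closest to our additive setting is the semidefinite program of Hu, De Persis and Tesi \cite{hu}, which needs a finite dictionary and a data matrix of full row rank. The adaptive controllers of \cite{boffinp,lopez} start from a known certificate, or a known family of them.

\textit{Learning certificates.} Boffi et al.\ \cite{boffi} bound the probability that a learned certificate fails on a new trajectory. Converting this to a statement about a region costs exponentially in the dimension. Koochakzadeh and Makin \cite{kooch} certify a learned controller given a coverage coefficient, and show that passive data cannot supply that coefficient. Our bursts create the coverage.

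\textit{Proof techniques.} We borrow no-regret learning on the learner's own rollouts \cite{ross,zinkevich}, asymptotic coupling by a change of measure \cite{hairer}, Gaussian interpolation along a quarter circle \cite{pisier}, and the robustness argument of system level synthesis \cite{sls}. The forms we need are proved below.

\section{Preliminaries}

\subsection{Control Problem}
We consider
\begin{equation}\label{eq:sys}
x_{t+1}=F(x_t,u_t)+w_t,\qquad x_t\in\R^n,\quad u_t\in\R^p,
\end{equation}
where $F$ is unknown and the $w_t$ are independent $\mathcal N(0,\Sigma)$ vectors. The deterministic case $\Sigma=0$ is included. The learner observes the state and cannot reset it. Any initial policy is absorbed into $F$, so that it reads $u=0$. We write $\phi_t=(x_t,u_t)$.

One integer $\Lambda\ge p$ will bound all norms and inverse margins, and $\gamma=1/\Lambda$. A second parameter $\sigma$ sets the size of the dither and the noise, with
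\begin{equation}\label{eq:sigma}
e^{-\sqrt\Lambda}\le\sigma\le\Lambda^{-c}.
\end{equation}
The symbol $\PP$ denotes a power of $\Lambda$ whose exponent is an absolute constant that may change between occurrences. It never depends on $n$ or $\sigma$. The absolute constant $c$ is fixed after all these exponents, and $\Lambda$ is taken large enough for \eqref{eq:sigma} to be satisfiable. Thus $\PP\sigma^{1/8}\le1$ and $e^{-\Lambda/8}\le\sigma$ throughout.

\subsection{Stability}
\begin{definition}[Basin]
Let $x^e$ be a fixed point of a closed-loop map $\Phi$, and let $Q\ge1$. The basin $\mathcal B_Q(x^e)$ is the set of states $\tilde x_0$ from which every solution of $\tilde x_{t+1}=\Phi(\tilde x_t)+v_t$ with $\sup_k|v_k|\le1/Q$ satisfies
\[
|\tilde x_t-x^e|\le Q\big(e^{-t/Q}+\sup\nolimits_k|v_k|\big)\quad\text{for all }t\ge0.
\]
\end{definition}
For a field $M(x)$ of positive definite matrices, put $\|G\|^M_{x\to y}=\|M(y)^{1/2}GM(x)^{-1/2}\|$. For constant $M$, Krasovskii's inequality says that this norm is less than one.

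\subsection{System Dynamics}
A map $h$ is \emph{$L$-regular} if $|h(0)|\le L$, $\|Dh\|\le L$, and $Dh$ is $L$-Lipschitz. The plant has the form $F=\Theta_*\psi$, where $\psi$ is a known feature map into a Hilbert space and $\Theta_*$ is an unknown operator. Parameters are measured in the Hilbert--Schmidt norm. The Gaussian kernel has a $2$-regular feature map in every dimension. Random Fourier features and linear terms are also allowed. We treat two settings.

\emph{Setting A (given metric).} The plant is general. As in KCRL, the learner is given a metric $M(x)$ and a policy class. The class is $g_\theta=\theta\chi$, $\theta\in\mathcal C$, where $\chi$ is a feature map and $\mathcal C$ is closed and convex.

\emph{Setting B (unknown metric).} The input is additive: $F(x,u)=a(x)+Bu$ and $\psi=(\psi_0(x),u)$, with $a$ and $B$ unknown. No metric or policy class is given, and $\Sigma\succeq\sigma^2I$.

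\subsection{Gaussian Shifts}
\begin{lemma}\label{lem:shift}
Let $Z=(Z_1,\dots,Z_k)$ consist of independent standard Gaussian vectors. Let $h_j$ be a function of $Z_1,\dots,Z_{j-1}$, with $\sum_j|h_j|^2\le2$. For every $f\ge0$,
\[
\E f(Z+h)\le3\,(\E f(Z)^2)^{1/2},\qquad \E f(Z)\le3\,(\E f(Z+h)^2)^{1/2}.
\]
\end{lemma}
\begin{proof}
The map $Z\mapsto Z+h$ is a triangular bijection, so $h_j$ is also a function $\tilde h_j$ of the earlier shifted variables. The density of $Z+h$ relative to $Z$ is $\mathcal L(z)=\exp\sum_j(\tilde h_j^\top z_j-|\tilde h_j|^2/2)$. Each of $\mathcal L(Z)^2$ and $\mathcal L(Z+h)^{-2}$ is an exponential martingale of mean one times a factor at most $e^2$. Apply Cauchy--Schwarz.
\end{proof}

\section{SKCRL Framework}\label{sec:alg}

\alg works in epochs (Algorithm~\ref{alg}). Each epoch uses a fixed \emph{candidate} $(\hat F,\hat g,\hat M)$, which consists of a $\Lambda^{10}$-regular model, a $\Lambda^{10}$-regular policy, and a metric with $I\preceq\hat M(x)\preceq\Lambda^2I$. Set
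\[
T=\Lambda^2,\qquad s=\Lambda^6,\qquad K=\lceil\sigma^{-8}\rceil,\qquad \mathcal X=\{x:|x|\le\Lambda^5\}.
\]
Two further powers of $\Lambda$, called $N$ and $\Gamma$, are fixed in Appendix~\ref{app:stab}.

\begin{algorithm}[t]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\STATE Take any $z_1\in\mathcal Z$, and draw $\iota$ uniformly from $\{1,\dots,K\}$
\FOR{$i=1,\dots,\iota$}
\STATE Apply $u=0$ for $T$ steps, and call the resulting state $x_0$
\STATE Form the candidate $(\hat F,\hat g,\hat M)$ from $z_i$; \textbf{if} $i=\iota$, \textbf{return} $\hat g$
\STATE Run the epoch \eqref{eq:epoch} from $x_0$ \hfill$\rhd$ \textbf{Data Collection}
\STATE $z_{i+1}=\mathrm{proj}_{\mathcal Z}\big(z_i-\sigma^4\nabla\ell_i(z_i)\big)$, with $\ell_i$ from \eqref{eq:loss} \hfill$\rhd$ \textbf{Model and Policy Update}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Data Collection}
An epoch draws $\tau$ uniformly from $\{0,\frac1N,\frac2N,\dots,T\}$. For $0\le t<3T$ it applies
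\begin{equation}\label{eq:epoch}
u_t=\lambda_t\xi_t+(1-\lambda_t)\big(\hat g(x_t)+\zeta_t\big),\qquad \lambda_t=\min\{1,[\tau-t]_+\},
\end{equation}
with independent $\xi_t\sim\mathcal N(0,s^2I)$ and dithers $\zeta_t\sim\mathcal N(0,\sigma^2I)$. The first $T$ steps of an epoch with $\tau=T$ are called a \emph{burst}.

The steps $t\ge\max\{\tau,1\}$ are \emph{tested}. The epoch is cut off after the first tested step at which $|x_t|>\Gamma$. Let $\hat A_t=\partial_x\hat F(\phi_t)$, $\hat B_t=\partial_u\hat F(\phi_t)$ and $\hat G_t=\hat A_t+\hat B_tD\hat g(x_t)$. A tested step \emph{passes} if
\begin{equation}\label{eq:test}
|\hat F(\phi_t)-F(\phi_t)|\le\sigma^{3/2}\qquad\text{and}\qquad\|\hat G_t\|^{\hat M}_{x_t\to x_{t+1}}\le1-\gamma/4.
\end{equation}
An epoch \emph{fails} if one of its tested steps does not pass. Only the analysis uses \eqref{eq:test}.

\subsection{Model Learning and Stable Policy Design}
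In both settings the model is $\hat F=\Theta\psi$ with $\|\Theta\|_{\rm HS}\le\Lambda$. The set of admissible parameters $z$ is called $\mathcal Z$.

In Setting A, $z=(\Theta,\theta)$ with $\theta\in\mathcal C$. The candidate has $\hat g=\theta\chi$ and $\hat M=M$. The violation at step $t$ is
\[
\nu_t(z)=\big\|\Theta\,\partial_x\psi(\phi_t)+\hat B_t\,\theta\,D\chi(x_t)\big\|^M_{x_t\to x_{t+1}}-(1-\gamma).
\]

In Setting B, $z=(\Theta,W)$ with $\Lambda^{-2}I\preceq W\preceq I$. Write $\hat F=\hat a(x)+\hat Bu$, $q=4\Lambda^3$ and $S=W+q\hat B\hat B^\top$. The candidate has $\hat g=-q\hat B^\top S^{-1}\hat a$ and $\hat M=W^{-1}$. The violation is
\[
\nu_t(z)=\lambda_{\max}\big(\hat A_tW\hat A_t^\top-(1-\gamma)(W+q\hat B_t\hat B_t^\top)\big).
\]

In these formulas $\hat A_t$ and $\hat B_t$ are frozen at their values in epoch $i$, so $\nu_t$ is convex in $z$. The update uses a subgradient of the convex loss
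\begin{equation}\label{eq:loss}
\ell_i(z)=\sum_{t\text{ tested}}\Big(|x_{t+1}-\Theta\psi(\phi_t)|^2+\sigma^3[\nu_t(z)]_+\Big).
\end{equation}

\section{Main Result: Stability Guarantee of SKCRL}

\begin{assumption}[Bounded Initial Policy]\label{asm:bdd}
There are an unknown map $F_0$ and a distance $d_0$ with $|x-y|\le d_0(x,y)\le\Lambda|x-y|$ such that $|F-F_0|\le\Lambda$ everywhere and
\[
d_0\big(F_0(x,u),F_0(y,v)\big)\le(1-\gamma)d_0(x,y)+\Lambda|u-v|.
\]
\end{assumption}

\begin{assumption}[Krasovskii Certificate]\label{asm:kra}
There are a $\Lambda$-Lipschitz $C^1$ policy $g_*$ and a metric $I\preceq M(x)\preceq\Lambda^2I$, with $M^{1/2}$ $\Lambda$-Lipschitz, such that $G(x,u)=\partial_xF(x,u)+\partial_uF(x,u)Dg_*(x)$ satisfies
\[
\|G(x,u)\|^M_{x\to F(x,u)}\le1-\gamma\qquad\text{for all }(x,u).
\]
In Setting A, $M$ is the given metric and $g_*=\theta_*\chi$ with $\theta_*\in\mathcal C$. In Setting B, $M$ is constant.
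\end{assumption}

\begin{assumption}[Regularity]\label{asm:reg}
The maps $\psi$ and $\chi$ are $\Lambda$-regular. The parameter $\Theta_*$ and all elements of $\mathcal C$ have norm at most $\Lambda$, as does the initial state. Moreover, $\operatorname{tr}\Sigma\le\Lambda\sigma^2$.
\end{assumption}

Assumption~\ref{asm:bdd} takes the place of the boundedness assumption in \cite{kcrl}, and there is no counterpart of their excitation assumption. It holds, with $F_0=0$, for their Gaussian-kernel plants, which are bounded. It also holds for a stable linear system plus a bounded nonlinearity of any size, so the plant may be chaotic under $u=0$. The triangle inequality gives $d_0(x_{t+1},0)\le(1-\gamma)d_0(x_t,0)+\Lambda(|u_t|+|w_t|)+2\Lambda^3$, and hence
\begin{equation}\label{eq:bdd}
|x_t|\le\Lambda(1-\gamma)^t|x_0|+2\Lambda^4+\Lambda\sum_{j<t}(1-\gamma)^{t-1-j}(|u_j|+|w_j|).
\end{equation}
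For additive inputs $G$ does not depend on $u$, so in Setting B Assumption~\ref{asm:kra} is the Krasovskii assumption of \cite{kcrl}. In that setting Assumption~\ref{asm:reg} forces $n\le\Lambda$.

Our first result applies to any candidate, however it was obtained.

\begin{theorem}[Sampled Krasovskii Inequality Implies Stability]\label{thm:local}
Suppose Assumptions~\ref{asm:bdd}--\ref{asm:reg} hold. Suppose that an epoch run with $(\hat F,\hat g,\hat M)$ from some $x_0\in\mathcal X$ fails with probability at most $\sqrt\sigma$. Then $\Phi(x)=F(x,\hat g(x))$ has a fixed point $x^e$ with the following properties, where $Q=\Lambda^C$ and $C$ is an absolute constant.
\begin{enumerate}
\item[(i)] There is a matrix $I\preceq\bar M\preceq QI$ such that $D\Phi^\top\bar MD\Phi-\bar M\preceq-\frac12I$ on the ball of radius $1/Q$ about $x^e$. This ball lies in $\mathcal B_Q(x^e)$.
\item[(ii)] The state $x_0$ lies in $\mathcal B_Q(x^e)$.
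\item[(iii)] From every state in $\mathcal X$, a burst ends in $\mathcal B_Q(x^e)$ with probability at least $1-1/\Lambda$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:stab}. Up to a change of measure, a burst is guided by the unknown policy $g_*$ and therefore forgets where and when it started. This lets us join a rollout to its own time shift by a polynomially long chain of rollouts. Each of them is likely enough to be covered by the test. Neighbors in the chain contract toward each other, so the rollout approaches its time shift. Thus Krasovskii's function $|x_{t+1}-x_t|^2$ becomes small.

Next we show that accurate predictions give accurate Jacobians in the directions that the update needs. Let $\Delta=\hat F-F$.

\begin{proposition}[Jacobian Error at Visited States]\label{prop:jac}
Condition on everything that precedes the draw of $w_{t-1}$ and $\zeta_t$, and suppose that step $t$ is tested. Then
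\[
\E\|\partial_u\Delta(\phi_t)\|\le\PP\big(\sigma^{-1}(\E|\Delta(\phi_t)|^2)^{1/2}+\sigma\big).
\]
In Setting B the same bound holds for $\partial_x\Delta$.
\end{proposition}
\begin{proof}
Whether step $t$ is tested is determined by $\tau$ and $x_0,\dots,x_{t-1}$, so $w_{t-1}$ and $\zeta_t$ keep their laws. The map $h(x,\zeta)=\Delta(x,\hat g(x)+\zeta)$ is $\PP$-regular. Hence, for a coordinate vector $\mathbf e_k$,
\[
|\partial_{\zeta_k}h(x,\zeta)|\le\sigma^{-1}\big(|h(x,\zeta+\sigma\mathbf e_k)|+|h(x,\zeta)|\big)+\PP\sigma.
\]
Take expectations at $(x_t,\zeta_t)$, apply Lemma~\ref{lem:shift}, and sum over $k\le p\le\Lambda$. Since $\partial_\zeta h=\partial_u\Delta$, this gives the first claim. In Setting B we have $|\Sigma^{-1/2}\sigma\mathbf e_k|\le1$ and $n\le\Lambda$. Shifting $w_{t-1}$ in the same way therefore bounds $\partial_xh=\partial_x\Delta+\partial_u\Delta\,D\hat g$.
\end{proof}

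\begin{theorem}[Subgradient Steps Pass the Test]\label{thm:descent}
Suppose Assumptions~\ref{asm:bdd}--\ref{asm:reg} hold and all $K$ epochs are run. In every epoch, $\E|x_0|^4\le(3\Lambda^4)^4$ and $\E\max_t|x_t|^4\le\PP$. Epoch $\iota$ fails with probability at most $\PP\sigma$.
\end{theorem}
\begin{proof}
\emph{Moments.} Let $m_i$ be the $L^4$ norm of $|x_0|$ in epoch $i$. The states up to time $\lfloor\tau\rfloor$ are controlled by \eqref{eq:bdd}. By the cutoff rule, each later state comes at most two steps after $x_{\lfloor\tau\rfloor}$ or after a state of norm at most $\Gamma$. So $\max_t|x_t|$ has $L^4$ norm at most $\PP(1+m_i)$. Applying \eqref{eq:bdd} to the $T$ steps with $u=0$ gives $m_{i+1}\le\PP e^{-\Lambda}(1+m_i)+2\Lambda^4+\Lambda^2$. By induction, $m_i\le3\Lambda^4$. Since $\nu_t$ is $\PP$-Lipschitz in $z$, it follows that $\E\|\nabla\ell_i(z_i)\|^2\le\PP$.

\emph{The true parameter is almost feasible.} In Setting A let $z_*=(\Theta_*,\theta_*)$. The matrix in $\nu_t(z_*)$ is $G(\phi_t)+\partial_u\Delta(\phi_t)Dg_*(x_t)$, and $x_{t+1}=F(\phi_t)+w_t$. Hence $[\nu_t(z_*)]_+\le\PP(\|\partial_u\Delta(\phi_t)\|+|w_t|)$.

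In Setting B let $W_*=M^{-1}$ and $z_*=(\Theta_*,W_*)$. With $A=Da(x)=G-BDg_*$, Young's inequality gives
\[
AW_*A^\top\preceq(1+\gamma)GW_*G^\top+(1+\Lambda)\Lambda^2BB^\top\preceq(1-\gamma)(W_*+qBB^\top).
\]
Hence $[\nu_t(z_*)]_+\le\PP\|D\Delta(\phi_t)\|$.

\emph{Descent.} Let $\mathcal E$ and $\mathcal V$ be the averages over the $K$ epochs of $\E\sum_t|\Delta(\phi_t)|^2$ and $\E\sum_t[\nu_t(z_i)]_+$, where the sums run over tested steps. Convexity gives
\[
\|z_{i+1}-z_*\|^2\le\|z_i-z_*\|^2-2\sigma^4\big(\ell_i(z_i)-\ell_i(z_*)\big)+\sigma^8\|\nabla\ell_i(z_i)\|^2.
\]
The diameter of $\mathcal Z$ is at most $\PP$. Summing shows that the average of $\E[\ell_i(z_i)-\ell_i(z_*)]$ is at most $\PP\sigma^4$. Since $w_t$ is centered and independent of the past, the squared losses contribute exactly $\mathcal E$ to this average. By Proposition~\ref{prop:jac} and Cauchy--Schwarz, the average of $\E\sum_t[\nu_t(z_*)]_+$ is at most $\PP(\sqrt{\mathcal E}/\sigma+\sigma)$. Therefore
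\[
\mathcal E+\sigma^3\mathcal V\le\PP\sigma^4+\PP\sigma^2\sqrt{\mathcal E},
\]
which gives $\mathcal E\le\PP\sigma^4$ and $\mathcal V\le\PP\sigma$.

\emph{Passing.} We claim that $\nu_t(z_i)\le1/(2\Lambda^3)$ implies the second inequality in \eqref{eq:test}. In Setting A this is immediate. In Setting B it gives $\hat A_tW\hat A_t^\top\preceq(1-\gamma/2)S$, because $S\succeq\Lambda^{-2}I$. Also $\hat G_t=WS^{-1}\hat A_t$ and $W\preceq S$, so
\[
\|W^{-1/2}\hat G_tW^{1/2}\|\le\|W^{1/2}S^{-1/2}\|\,\|S^{-1/2}\hat A_tW^{1/2}\|\le\sqrt{1-\gamma/2}\le1-\gamma/4.
\]
By Markov's inequality, epoch $\iota$ fails with probability at most $\mathcal E/\sigma^3+2\Lambda^3\mathcal V\le\PP\sigma$.
\end{proof}

We can now state the main result. We count arithmetic operations, eigendecompositions, projections onto $\mathcal C$, and evaluations of $M$ and of the kernels of $\psi$ and $\chi$ and their derivatives.

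\begin{theorem}[Polynomial-Time Stabilization via \alg]\label{thm:main}
Suppose Assumptions~\ref{asm:bdd}--\ref{asm:reg} hold in Setting A or B. Then \alg stops after at most $8\Lambda^2\sigma^{-8}$ steps of a single trajectory and $\mathrm{poly}(n,\Lambda,1/\sigma)$ operations. With probability at least $1-1/\Lambda$, the returned policy $\hat g$ and the current state $x_0$ satisfy conclusions (i)--(iii) of Theorem~\ref{thm:local}.

In particular, for a deterministic plant in Setting A one may take $\sigma=\Lambda^{-c}$. Then $\Lambda^{O(1)}$ samples suffice for every $n$, and from then on the static policy $\hat g$ gives $|x_t-x^e|\le Qe^{-t/Q}$.
\end{theorem}
\begin{proof}
Each iteration takes at most $4T$ steps. The operator iterates are sums of rank-one terms built from the features and their derivatives at visited points, so the computation can be carried out with the kernels.

By Theorem~\ref{thm:descent} and Markov's inequality, $x_0\notin\mathcal X$ has probability at most $81/\Lambda^4$. Likewise, the conditional failure probability of epoch $\iota$, given its candidate and $x_0$, exceeds $\sqrt\sigma$ with probability at most $\PP\sqrt\sigma$. These bounds add up to less than $1/\Lambda$. Outside the two events, Theorem~\ref{thm:local} applies.
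\end{proof}

\begin{remark}
The result allows recovery from any state. By \eqref{eq:bdd}, $O(\Lambda\log|x|)$ steps with $u=0$ and $|w_t|\le1$ bring a state $x\notin\mathcal X$ into $\mathcal X$. A burst followed by $\hat g$ then leads to $x^e$ with probability at least $1-1/\Lambda$, with no further learning.
\end{remark}

\begin{remark}
Setting B does not really require a kernel. Suppose that $F$ is $\Lambda^2$-regular, and that some online regression method produces $\Lambda^2$-regular additive models with $\mathcal E\le\PP\sigma^4$. Subgradient steps on $\sum_t[\nu_t]_+$ in $W$ alone then give $\mathcal V\le\PP(\sqrt{\mathcal E}/\sigma+\sigma)$, by the same proof. So in this setting stabilization reduces to online regression.
\end{remark}

\begin{corollary}[Resets]\label{cor:reset}
Suppose instead that each epoch starts from an independent draw from a distribution $\mathcal D$ on $\mathcal X$. With probability at least $1-1/\Lambda$, a single basin $\mathcal B_Q(x^e)$ of the returned policy has $\mathcal D$-measure greater than $1-1/\Lambda$. If, in Setting A, $\mathcal D$ gives mass at least $1/\Lambda$ to a state $x^*$ that is a fixed point under every policy in the class, then $x^e=x^*$.
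\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:descent} applies with $m_i\le\Lambda^5$. By Markov's inequality, with probability at least $1-1/\Lambda$ the hypothesis of Theorem~\ref{thm:local} holds for all $x_0$ outside a set of $\mathcal D$-measure $\PP\sqrt\sigma<1/\Lambda$. By (iii), the basins obtained from different $x_0$ intersect, so their fixed points coincide. If $x^*$ lies in the basin and is fixed, then $x^*=x^e$.
\end{proof}

Finally, we show that two features of Theorem~\ref{thm:main} are unavoidable. The certificate cannot be assumed only at $u=g_*(x)$, and the equilibrium cannot be prescribed without resets.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $n=1$, let $p$ be large, and let $\Sigma=\sigma^2$ with $0<\sigma\le1/p$. There are two families of plants that satisfy Assumptions~\ref{asm:bdd} and \ref{asm:reg} with $\Lambda=\mathrm{poly}(p)$, each with an associated task.
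\begin{enumerate}
\item[(a)] Each plant has a constant policy $g_*$ with $G(x,g_*(x))=0$ for all $x$. The task is to output a $C^1$ policy whose closed loop has a stable fixed point.
\item[(b)] Each plant satisfies Assumption~\ref{asm:kra} in Setting A with $M=1$, and the origin is a fixed point under every policy in the class. The task is to reach $|x|\le1/2$.
\end{enumerate}
Every algorithm that runs for $J\le\sigma^2\,1.1^p/8$ steps from $x=1$ fails with probability at least $1/2$ on some plant in each family.
\end{theorem}
For $\sigma=\Lambda^{-c}$ this is exponential in $p$. The proof is in Appendix~\ref{app:lower}.

\section{Conclusions and Future Work}
A Krasovskii certificate makes stabilization of an unknown plant tractable, both statistically and computationally. It is enough to enforce the inequality where randomized rollouts go. The guarantee has limits: the exponent is large, the training inputs are polynomially large, the noise must be small, and no control cost is optimized. We also do not know whether an unknown metric can be learned in polynomial time when it depends on the state, or when there is no process noise.

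\appendix
\section{Proofs for Stability}\label{app:stab}

Fix the candidate and $x_0$. Constants are chosen in the order $r_0,N,\Gamma,Q,c$, and none depends on the candidate. Let $d$ be the Riemannian distance of $M$, so that $|x-y|\le d(x,y)\le\Lambda|x-y|$. By Assumption~\ref{asm:kra}, for each $v$ the map $x\mapsto F(x,g_*(x)+v)$ shortens curves by the factor $1-\gamma$. It is therefore a $(1-\gamma)$-contraction for $d$.

\subsection{Guided Runs}
Given $\tau$ and data $(\xi,\zeta,w)$, the \emph{guided run} is the epoch \eqref{eq:epoch} with $\xi_t$ replaced by $\xi_t+b_t$ for $t<T$. Here
\[
y_0=x_0,\qquad y_{t+1}=F_0(y_t,\xi_t),\qquad b_t=\mathrm{proj}\big(g_*(x_t)-g_*(y_t)\big),
\]
and the projection is onto the ball of radius $\Lambda^5$. We continue a run to time $3T$ even after a cutoff, although later steps are then not tested. Its part up to time $\lfloor\tau\rfloor$ is a \emph{guided burst}.

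The shifts are predictable, and $\sum_t|b_t|^2/s^2\le1$. For each fixed $\tau$, the real epoch fails with probability at most $(NT+1)\sqrt\sigma$. By Lemma~\ref{lem:shift},
\begin{equation}\label{eq:guidedfail}
\Pr(\text{a given guided run fails})\le\PP\sigma^{1/4}.
\end{equation}
The same bound holds if, in addition, one dither $\zeta_j$ is shifted by $\sigma\mathbf e_k$.

\begin{lemma}[Guided Bursts Forget]\label{lem:forget}
Consider guided bursts with $|w_t|\le\Lambda\sigma$. Then $|x_t-y_t|\le2\Lambda^3$. Let $(x_t,y_t)_{t=0}^k$ and $(x_t',y_t')_{t=0}^k$ be segments of two of them, re-indexed to start at time $0$, whose inputs $\xi$ differ by at most $\varepsilon$ at each step. Then
\[
|x_k-x_k'|\le\PP\Big((1-\gamma)^k\big(|x_0-x_0'|+|y_0-y_0'|\big)+\varepsilon+\sigma\Big).
\]
\end{lemma}
\begin{proof}
Put $v_t=\xi_t-g_*(y_t)$. While the projection is inactive, $x_{t+1}=F(x_t,g_*(x_t)+v_t)+w_t$. Moreover, $y_{t+1}$ is within $\Lambda$ of $F(y_t,g_*(y_t)+v_t)$. Hence
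\[
d(x_{t+1},y_{t+1})\le(1-\gamma)d(x_t,y_t)+\Lambda^2+\Lambda.
\]
By induction $|x_t-y_t|\le2\Lambda^3$, and the projection stays inactive. For two segments, $\alpha_t=d_0(y_t,y_t')$ and $\beta_t=d(x_t,x_t')$ satisfy
\[
\alpha_{t+1}\le(1-\gamma)\alpha_t+\Lambda\varepsilon,\qquad\beta_{t+1}\le(1-\gamma)\beta_t+\PP(\alpha_t+\varepsilon+\sigma).
\]
Unroll these recursions, using $k\le T$.
\end{proof}

\begin{lemma}[Passing Trajectories Attract Each Other]\label{lem:pair}
There is $r_0=1/\PP$ with the following property. Let $x$ and $x'$ follow the dithered policy $\hat g$ during steps $j,\dots,t-1$, with dithers and noises of norm at most $2\Lambda\sigma$. Suppose that all these steps pass and that $|x_j-x_j'|\le r_0$. Then
\[
|x_t-x_t'|\le\Lambda(1-\gamma/8)^{t-j}|x_j-x_j'|+\PP\varepsilon\le1
\]
with $\varepsilon=\sigma$. If they share their dithers and noises during these steps, one may take $\varepsilon=\sigma^{3/2}$.
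\end{lemma}
\begin{proof}
Let $\delta_k=x_k'-x_k$. The first inequality in \eqref{eq:test} lets us replace $F$ by $\hat F$ on both trajectories. Taylor's theorem then gives $|\delta_{k+1}-\hat G_k\delta_k|\le\PP(|\delta_k|^2+\varepsilon)$. By the second inequality in \eqref{eq:test}, $\rho_k=|\hat M(x_k)^{1/2}\delta_k|$ satisfies
\[
\rho_{k+1}\le(1-\gamma/4)\rho_k+P_1(\rho_k^2+\varepsilon)
\]
for a fixed power $P_1$ of $\Lambda$. While $\rho_k\le\gamma/(8P_1)$, we get $\rho_{k+1}\le(1-\gamma/8)\rho_k+P_1\varepsilon$. This preserves the bound $\gamma/(8P_1)$, by \eqref{eq:sigma}. Take $r_0=\gamma/(8\Lambda P_1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\emph{Step 1: a chain of runs.} Draw $\xi=(\xi_0,\dots,\xi_{T-1})$, an independent copy $\xi'$, and $(\zeta,w)$. Let $\xi^\circ=(\xi_{T-1},\xi_0,\dots,\xi_{T-2})$. We define guided runs $x^{(0)},\dots,x^{(m)}$, with $m=NT+2N$, which all use the same $(\zeta,w)$. For $k\le NT$, the run $x^{(k)}$ uses $\xi$ and $\tau=k/N$. The remaining runs use $\tau=T$ and, in order, the input sequences
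\[
\cos\tfrac{\pi k}{2N}\,\xi+\sin\tfrac{\pi k}{2N}\,\xi'\quad(k=1,\dots,N),\qquad
\cos\tfrac{\pi k}{2N}\,\xi'+\sin\tfrac{\pi k}{2N}\,\xi^\circ\quad(k=1,\dots,N).
\]
Each of these sequences has the law of $\xi$. For the two runs $x^{(0)}$ and $x^{(NT)}$, we also form the \emph{copies} in which one $\zeta_j$, $\tau\le j<3T$, is shifted by one $\sigma\mathbf e_k$, $k\le p$.

Let $\Omega$ be the event that no run or copy fails, and that $|\xi_t|,|\xi_t'|\le\Lambda s$ and $|\zeta_t|,|w_t|\le\Lambda\sigma$ for all $t$. A centered Gaussian vector $v$ with $\E|v|^2\le\Lambda r^2$ has $\E\exp(|v|^2/(4\Lambda r^2))\le\sqrt2$ by Jensen's inequality. So it exceeds $\Lambda r$ in norm with probability at most $\sqrt2e^{-\Lambda/4}\le\sigma$. With \eqref{eq:guidedfail}, a union bound gives $\Pr(\Omega^c)\le\PP\sigma^{1/4}<1$. We work on $\Omega$ in Steps 1--4.

By \eqref{eq:bdd}, all states in the guided bursts are bounded by a power $P_0$ of $\Lambda$ that does not depend on $N$ or $\Gamma$. Consider two neighbors in the chain. If they use $\tau$ and $\tau+1/N$, they coincide up to time $\lfloor\tau\rfloor$. They are within $\PP/N$ at time $j=\lfloor\tau\rfloor+1$. If both use $\tau=T$, Lemma~\ref{lem:forget} keeps them within $\PP/N+\PP\sigma$ up to time $j=T$. Here $\PP$ does not depend on $N$, so we fix $N$ to make these distances at most $r_0$. In both cases, the two runs follow the dithered policy from time $j\in[1,T]$ on.

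Let $m'=N(T-1)$. From time $1$ to time $T$, the run $x^{(m)}$ is driven by $\xi_0,\dots,\xi_{T-2}$. The run $x^{(m')}$ is driven by the same inputs from time $0$ to time $T-1$. Lemma~\ref{lem:forget} gives
\begin{equation}\label{eq:shiftclose}
|x^{(m)}_T-x^{(m')}_{T-1}|\le\PP\sigma\le r_0.
\end{equation}

\emph{Step 2: the chain comes to rest.} Fix $\Gamma\ge P_0+3T(m+1)+1$. We show by induction that all runs in the chain have norm at most $\Gamma-1$ at all times. Suppose this holds up to time $t<3T$. Then no cutoff has occurred, so all steps from $\max\{\tau,1\}$ to $t$ pass. By Step 1 and Lemma~\ref{lem:pair}, neighbors are within distance $1$ up to time $t+1$.

If $t<T$, then $|x^{(m)}_{t+1}|\le P_0$, so all runs are bounded by $P_0+m$ at time $t+1$. If $t\ge T$, apply Lemma~\ref{lem:pair} to $x^{(m')}$ and the time-shifted $x^{(m)}$, starting from \eqref{eq:shiftclose}. It gives $|x^{(m)}_{k+1}-x^{(m')}_k|\le1$, and hence $|x^{(m)}_{k+1}-x^{(m)}_k|\le m+1$, for $T\le k\le t$. All runs are then bounded by $P_0+3T(m+1)$ at time $t+1$. This completes the induction.

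Since $(1-\gamma/8)^T\le\sigma$, Lemma~\ref{lem:pair} now shows that neighbors are within $\PP\sigma$ on $[2T,3T]$. It also gives $|x^{(m)}_{t+1}-x^{(m')}_t|\le\PP\sigma$ for $2T\le t<3T$. Summing along the chain and over time, we obtain
\begin{equation}\label{eq:rest}
|x^{(k)}_t-x^{(k')}_{t'}|\le\PP\sigma\qquad\text{for all }k,k'\text{ and all }t,t'\in[2T,3T].
\end{equation}

\emph{Step 3: the true linearization is stable.} The model Jacobian may be wrong in directions that the input does not excite, so this needs an argument. Let $x$ be $x^{(0)}$ or $x^{(NT)}$, so that $\tau\in\{0,T\}$. For $\tau\le j\le t\le3T$ put
\[
A_t=D\Phi(x_t),\qquad B_t=\partial_uF(x_t,\hat g(x_t)),\qquad\Psi_{t,j}=A_{t-1}\cdots A_j,\qquad\mu=\max_{j\le t}\|\Psi_{t,j}\|.
\]
For $t>j$, let $D_{t,j}$ be the $n\times p$ matrix whose $k$th column is $\sigma^{-1}$ times the difference, at time $t$, between the copy shifted by $\sigma\mathbf e_k$ at step $j$ and the run $x$.

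A copy is within $\PP\sigma$ of $x$ at time $j+1$. By induction, Lemma~\ref{lem:pair} keeps it within distance $1$, so it is never cut off. The same lemma, with $\varepsilon=\sigma^{3/2}$, gives
\[
\|D_{t,j}\|\le\PP\big((1-\gamma/8)^{t-j}+\sqrt\sigma\big).
\]
Taylor's theorem for the true map gives $\|D_{j+1,j}-B_j\|\le\PP\sigma$ and $\|D_{t+1,j}-A_tD_{t,j}\|\le\PP\sigma$. Therefore
\begin{equation}\label{eq:response}
\|\Psi_{t,j+1}B_j\|\le\PP\big((1-\gamma/8)^{t-j}+\sqrt\sigma+\sigma\mu\big).
\end{equation}

Let $A^*_t=G(x_t,\hat g(x_t))$, and let $\Psi^*_{t,j}$ be the corresponding products. Since $|x_{t+1}-\Phi(x_t)|\le\PP\sigma$, Assumption~\ref{asm:kra} gives $\|A_t^*\|^M_{x_t\to x_{t+1}}\le1-\gamma/2$. Thus $\|\Psi^*_{t,j}\|\le\Lambda(1-\gamma/2)^{t-j}$. Now $A_k-A_k^*=B_k(D\hat g-Dg_*)(x_k)$, so
\[
\Psi_{t,j}=\Psi^*_{t,j}+\sum_{k=j}^{t-1}\Psi_{t,k+1}B_k\,(D\hat g-Dg_*)(x_k)\,\Psi^*_{k,j}.
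\]
It follows that $\|\Psi_{t,j}\|$ also obeys the bound in \eqref{eq:response}. Taking the maximum gives $\mu\le\PP+\PP\sigma\mu$. Hence
\begin{equation}\label{eq:psi}
\mu\le\PP,\qquad\|\Psi_{3T,2T}\|\le\PP\sqrt\sigma.
\end{equation}

Suppose next that $\tilde x_{t+1}=\Phi(\tilde x_t)+v_t$, with $|v_t|\le\varepsilon$ and $|\tilde x_\tau-x_\tau|\le\varepsilon$, where $\varepsilon\ge\sigma$. Linearizing along $x$ and using \eqref{eq:psi} gives $|\tilde x_t-x_t|\le P_2(\varepsilon+\max_{k<t}|\tilde x_k-x_k|^2)$ for a fixed power $P_2$ of $\Lambda$. If $4P_2^2\varepsilon\le1$, induction yields
\begin{equation}\label{eq:shadow}
|\tilde x_t-x_t|\le2P_2\varepsilon\qquad(\tau\le t\le3T).
\end{equation}

\emph{Step 4: the equilibrium.} Let $\bar x=\Phi^{2T}(x_0)$ and $\bar A=D\Phi(\bar x)$, which are not random. Apply \eqref{eq:shadow} to $x^{(0)}$ with $v=0$ and $\varepsilon=\sigma$. With \eqref{eq:rest}, it shows that every run in the chain is within $\PP\sigma$ of $\bar x$ on $[2T,3T]$. Hence $|\Phi(\bar x)-\bar x|\le\PP\sigma$, and $\|A_t-\bar A\|\le\PP\sigma$ on this interval. For $k\le T$,
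\[
\bar A^k=\Psi_{2T+k,2T}+\sum_{l<k}\Psi_{2T+k,2T+l+1}(\bar A-A_{2T+l})\bar A^l.
\]
With \eqref{eq:psi}, this gives $\max_{k\le T}\|\bar A^k\|\le\PP$ and $\|\bar A^T\|\le1/2$. So $\bar M=\sum_{k\ge0}(\bar A^k)^\top\bar A^k$ satisfies $I\preceq\bar M\preceq\PP I$ and $\bar A^\top\bar M\bar A-\bar M=-I$.

Since $D\Phi$ is $\PP$-Lipschitz, $D\Phi^\top\bar MD\Phi-\bar M\preceq-\frac12I$ holds on an $\bar M$-ball $\mathcal O$ of radius $1/\PP$ about $\bar x$. On $\mathcal O$, the map $\Phi$ is a $(1-1/\PP)$-contraction in the $\bar M$-norm, and it moves the center by at most $\PP\sigma$. Consequently $\mathcal O$ is invariant under $\Phi+v$ for $|v|\le1/\PP$, and it contains a fixed point $x^e$ within $\PP\sigma$ of $\bar x$. Solutions in $\mathcal O$ satisfy $|\tilde x_t-x^e|\le\PP(e^{-t/\PP}+\sup_k|v_k|)$. This proves (i) when $Q$ is a sufficiently large power of $\Lambda$.

Enlarge $Q$ if necessary and apply \eqref{eq:shadow} with $\varepsilon=1/Q$. A solution that starts within $1/Q$ of $x^{(0)}_0$ or of $x^{(NT)}_T$, with disturbances at most $1/Q$, enters $\mathcal O$ within $2T$ steps. Until then its norm is at most $\Gamma$. So all such starting points belong to $\mathcal B_Q(x^e)$. Since $x^{(0)}_0=x_0$, this proves (ii).

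\emph{Step 5: bursts from other states.} Let $x'\in\mathcal X$, and consider the guided burst of length $T$ from $x'$ with the same $(\xi,w)$. On $\Omega$, Lemma~\ref{lem:forget} places its endpoint within $\PP\sigma\le1/Q$ of $x^{(NT)}_T$, and hence in $\mathcal B_Q(x^e)$. So it misses the basin with probability at most $\PP\sigma^{1/4}$. By the second inequality of Lemma~\ref{lem:shift}, the real burst from $x'$ misses the basin with probability at most $\PP\sigma^{1/8}\le1/\Lambda$. This proves (iii).\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\kappa(u,v)=e^{-|u-v|^2/2}$, and let $\vartheta$ be uniform on $\{\pm1\}^p$. For $1/2\le\alpha\le1$ and any $u$, one of $|u_j\pm\alpha|$ is at least $\alpha$. Therefore
\begin{equation}\label{eq:needle}
\E_\vartheta\,\kappa(u,\alpha\vartheta)^2\le\big((1+e^{-1/4})/2\big)^p\le0.9^p.
\end{equation}

\emph{Family (a).} Let $F_\vartheta(x,u)=-h(x)(1-\kappa(u,\vartheta))$ with $h(x)=2xe^{-x^2/2}$. The feature map $h(x)(1,\kappa(u,\cdot))$ is $O(1)$-regular and represents $F_\vartheta$ with norm $\sqrt2$. The policy $g_*\equiv\vartheta$ makes the closed loop zero. Under any policy $g$, the only fixed point is $0$, where the slope is $-2(1-\kappa(g(0),\vartheta))$. Success therefore requires $\kappa(g(0),\vartheta)\ge1/2$.

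\emph{Family (b).} Let $g_\theta(x)=\theta\sin(\pi x/2)$ for $|\theta|\le\sqrt p$, and let $F_\vartheta(x,u)=1-\kappa(u,g_\vartheta(x))$. This is a function of $u-g_\vartheta(x)$, so $G\equiv0$ for $g_*=g_\vartheta$. Also $F_\vartheta(0,0)=0$.

To construct features, note that the curve $x\mapsto\kappa(g_\vartheta(x),\cdot)$ in the Gaussian RKHS is $4$-periodic, and its third derivative has norm $O(p^{3/2})$. Its coefficients $c_j$ in the real trigonometric basis $(f_j)_{j\ge1}$, ordered by frequency, thus satisfy $\sum_jj^6\|c_j\|^2=O(p^3)$. So the $O(1)$-regular map $\big(1,(j^{-3}f_j(x)\kappa(u,\cdot))_{j\ge1}\big)$ represents $F_\vartheta$ with norm $O(p^{3/2})$. Both families are bounded, so Assumption~\ref{asm:bdd} holds with $F_0=0$.

\emph{Indistinguishability.} Let $\mathbb P_\vartheta$ be the law of the interaction with $F_\vartheta$, and let $\mathbb P_0$ be its law when $\kappa$ is replaced by $0$. In (a), $h^2\le2$. In (b), under $\mathbb P_0$, $x_t=1+w_{t-1}$ lies in $(1/2,3/2)$ except with probability $2e^{-p^2/8}\le0.9^p$. On that interval $\sin(\pi x/2)\ge1/2$. In both cases, \eqref{eq:needle} and the chain rule give
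\[
\E_\vartheta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\vartheta)\le J\,0.9^p/\sigma^2\le1/8.
\]
By Pinsker's inequality, the average total variation distance is at most $1/4$. Under $\mathbb P_0$, the average success probability is at most $4\cdot0.9^p$ in (a), by \eqref{eq:needle}, and at most $J\,0.9^p$ in (b). Both are below $1/4$ for large $p$. So some $\vartheta$ has success probability below $1/2$.\qed

\end{document}
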